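# A Short Proof of the Mistake Bound for Majority on Graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** online learning, graph labeling, mistake bounds

## Abstract

Brautbar (2009) bounded the mistakes of the *Majority* algorithm on a labeled graph by the independence number plus the smaller of the cut size and the frontier size. We prove this bound, together with its refinement for a given order of requests, from one set inclusion. The only tool is the map that sends each edge to its later endpoint. It replaces the three lemmas of the original proof, including both amortized arguments. The same inclusion lowers the frontier term by one when the cut is nonempty, and the resulting bound is attained.

## 1. Introduction

Suppose that every vertex of a graph hides a label, '+' or '−'. The vertices are presented one at a time. A learner guesses the label of each and is then told the truth. If adjacent vertices tend to agree, a sensible guess is the label most common among the neighbors already seen. This is the *Majority* algorithm of (Brautbar, 2009).

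The main result of that paper is its mistake bound for general graphs. It is developed there in Theorems 2.3 and 3.3, and stated in its strongest form in Corollary 3.5. We prove that form in Theorem 3.2.

The idea is to direct every edge toward the endpoint presented later. The algorithm can then fail only at a vertex that no edge enters, or at a vertex that a cut edge enters. Both sets are defined without running the algorithm, and the bounds on their sizes follow directly from the definitions.

Section 2 fixes notation and, for completeness, treats cliques. Section 3 gives the main proof, which uses neither the clique results nor any cited result. Section 4 discusses extensions. Section 5 identifies what is inherited from earlier work and what has been removed.

## 2. The 'Majority' algorithm

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices, with labeling $y^*:V\to\{+,-\}$. Distinct vertices are presented in an arbitrary order. The *voters* of a vertex are its neighbors that were presented before it.

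**Algorithm 1** Majority (Brautbar, 2009)

**Input:** the next vertex $v$

1. Each voter of $v$ casts one vote for its own true label.
2. Predict the label with more votes. If the counts are equal, or there are no voters, predict '+'.

Write $M$ for the set of misclassified vertices and $m=|M|$. Let $\alpha$ be the independence number of $G$, and let $k$ be the number of presented vertices that have no voter.

**Theorem 2.1 (upper bound)** *If $G$ is a clique and the rarer label occurs $n_1$ times, then $m\le 2n_1+1$.*

**Proof:**

The $j$-th presented vertex of the other label receives $j-1$ correct votes and at most $n_1$ wrong ones. It can therefore be misclassified only if $j\le n_1+1$. The rarer label accounts for at most $n_1$ further mistakes. ∎

The matching lower bound uses Brautbar's adversary unchanged. We only observe that his hypothesis $n\ge 4n_1+1$ can be relaxed.

**Theorem 2.2 (lower bound)** *On a clique with $n\ge 3n_1+1$ vertices, every deterministic algorithm can be forced to make at least $2n_1+1$ mistakes on a labeling whose rarer label occurs exactly $n_1$ times.*

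**Proof:**

Contradict the first $2n_1+1$ predictions. Some label has now been used $t\le n_1$ times, and at least $n_1$ vertices remain. Give that label to $n_1-t$ of them, and the other label to the rest. ∎

## 3. One Argument for Both Measures of Complexity

**Definition 3.1** The *cut* $C$ is the set of edges whose endpoints have different labels. The *frontier* $F$ is the set of endpoints of edges in $C$.

In Brautbar's notation, $|C|=\mathrm{CutSize}(y^*)$ and $|F|=\mathrm{FrontierSize}(y^*)$. In proving the next theorem we may assume that every vertex is presented. Deleting the others leaves $m$ and $k$ unchanged and cannot increase $\alpha$, $|C|$ or $|F|$.

**Theorem 3.2 (main theorem; Brautbar, 2009)** *For every graph, labeling and sequence of requests,*

$$m\;\le\;k+\min\{|C|,|F|\}\;\le\;\alpha+\min\{|C|,|F|\}.$$

**Proof:**

Let $h(e)$ be the later endpoint of the edge $e$. A vertex of $h(E)\setminus h(C)$ has a voter, and all its voters share its label, so it is classified correctly. Hence

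$$M\;\subseteq\;\bigl(V\setminus h(E)\bigr)\;\cup\;h(C). \tag{1}$$

The first set consists of the $k$ vertices without voters. It omits an endpoint of every edge, so $k\le\alpha$. The second set is an image of $C$ and a subset of $F$, so it has at most $\min\{|C|,|F|\}$ elements. ∎

The inclusion gives slightly more than the theorem.

**Corollary 3.3** *If $C\neq\emptyset$, then $m\le k+\min\{|C|,\,|F|-1\}$.*

**Proof:**

The first vertex of $F$ to be presented is not the later endpoint of any cut edge. If no vertex of $F$ is presented, the second set in (1) is empty. In both cases that set is a proper subset of $F$. ∎

**Example 3.4** *Present a clique on $n\ge2$ vertices with labels $-,+,-,+,\dots$ In odd rounds the vote is level and Majority predicts '+'. In even rounds '−' leads by one. Every prediction is wrong, so $m=n=\alpha+|F|-1$.*

**Example 3.5** *Take $c$ disjoint edges, and present each with labels '−' and then '+'. Again every prediction is wrong, so $m=2c=\alpha+|C|$.*

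## 4. Extensions

The proof of Theorem 3.2 uses one property of the algorithm: *it follows a nonempty unanimous vote*. The variants proposed in Section 4 of (Brautbar, 2009) therefore need no separate analysis.

### 4.1. Growing graphs

Suppose that edges are added over time, and that each is in place before its later endpoint is predicted. Every vertex then has the same voters as it would in the final graph. The theorem holds with the parameters of that graph.

### 4.2. More than two labels

The proof never uses the number of labels. It applies verbatim to plurality voting over any label set, with any rule for ties and empty votes.

### 4.3. Edge weights

A weighted vote with positive weights also follows unanimity. The theorem therefore holds with $|C|$ still counting edges. If all weights are at least one, $|C|$ is at most the total weight of the cut, and the weighted bound stated by Brautbar follows.

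Some such normalization is necessary. A single edge of weight $1/2$, presented as in Example 3.5, causes two mistakes, whereas $\alpha$ plus the cut weight is $3/2$.

## 5. Comparison to previous proofs

1. The closest work is (Brautbar, 2009), which contains the only earlier proof of the full statement that we know. It divides the vertices into a set $R$ without voters and a set $T$ with voters. Lemma 2.3.1 shows by contradiction that $R$ is independent. Lemmas 2.3.2 and 3.3.1 bound the mistakes in $T$ by two amortized arguments, one for the cut and one for the frontier. The final bound is then extracted from the proofs of the two resulting theorems.

   Our set $V\setminus h(E)$ is his $R$, and the observation that a mistake in $T$ exposes a cut edge is also his. The simplification is to replace both charging schemes by the single set $h(C)$. The cut bound and the frontier bound become two estimates of its size. No potential function is needed, and there is no need to check that each mistake discovers a new edge or a new frontier vertex. The same map gives the independence of $R$. The original proof is already elementary, so the gain is in economy rather than in the depth of the tools.

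2. (Sokolov et al., 2025) study connected graphs on which the learner chooses the order. Their algorithm traverses the graph and, after the first round, errs only at frontier vertices. This gives at most $|F|+1$ mistakes. Their direct argument is the counterpart of the frontier half of (1) for $k=1$. Their proposition does not cover arbitrary orders or the cut term.

3. (Fakcharoenphol & Kijsirikul, 2008) predict by routing each new vertex to an earlier one and copying its label. Each mistake after the first round is charged to a cut edge on the route, so these mistakes number at most $|C|$ times the congestion. For routes of length one, this is the idea behind our estimate $|h(C)|\le|C|$. Their theorem concerns a different algorithm and involves neither $\alpha$ nor $F$.

4. It is classical that the vertices preceding all their neighbors form an independent set. This is the deterministic step in the random-order proof of the Caro–Wei bound; see (Alon & Spencer, 2008).
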